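# The Sample Cost of Discriminative Learning: Optimal Bounds for the Parameters of Belief Net Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a belief net classifier are often chosen to maximize conditional likelihood. For a structure with $N$ nodes and $K$ table entries, each at least $\gamma=e^{-L}$, Greiner, Su, Shen and Zhou showed that $O(N^2L^2K\ln(K/\gamma\varepsilon)/\varepsilon^2)$ instances bring this estimator within $\varepsilon$ of optimal. This paper determines the worst-case rate, which depends on the number $H$ of missing values per instance. For binary variables and constant confidence, we show that $O(KL\sqrt{N(H+\ln NL)}/\varepsilon^2)$ instances suffice. Over a wide range of parameters, we prove a lower bound for every parameter learner that matches this up to logarithmic factors. It matches up to a constant factor when $H\ge\ln NL$ and $K/N$ exceeds a fixed power of $H$. We also settle the role of $\gamma$. Without it a finite sample still suffices, but its size must grow as $N^{\Theta(K)}$, even for complete data.

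**Keywords:** Belief nets, Conditional likelihood, Missing data, PAC-learning, Minimax lower bounds

## 1. Introduction

A belief net that serves as a classifier is judged by the probabilities it assigns to the class, given whatever evidence is available. It is therefore natural to fit its conditional probability tables (CPtables) by maximizing log conditional likelihood (LCL). Since the structure may be wrong and the evidence incomplete, a useful guarantee has to hold for every distribution of labeled instances.

Greiner, Su, Shen and Zhou (GSSZ05, Theorem 1) gave such a guarantee. If all CPtable entries are required to be at least $\gamma$, then

$$18\left(\frac{N\ln\gamma}{\varepsilon}\right)^2\left[\ln\frac2\delta+K\ln\frac{6K}{\gamma\varepsilon}\right] \tag{1}$$

instances put the empirical maximizer within $\varepsilon$ of the best LCL, with probability $1-\delta$. They gave no lower bound, and they expected that general bounds would hold without the floor $\gamma$.

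We replace the factor $N^2\ln^2\gamma$ by $N\ln(1/\gamma)$, remove the logarithm that multiplies $K$, and show that the resulting bound is optimal. We then show that this worst case requires missing data: for complete data, the factor of $N$ that multiplies $K$ falls to about $\sqrt N$. Finally, we show that the floor can be removed, but only at an exponential price.

Section 2 defines the task and Section 3 states the results. Section 4 describes the networks behind the lower bounds. Section 5 discusses earlier work, Section 6 concludes, and the appendix contains all proofs.

## 2. Framework

Fix a structure $G$ with $N$ discrete variables, each with at least two values, and $K$ CPtable entries. The class variable $C$ has $q$ values. A *labeled query* $\langle c,\mathbf e\rangle$ consists of a class and an assignment to some of the other variables. The loss of parameters $\Theta$ on this query is

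$$\ell_\Theta(c,\mathbf e)=-\ln P_\Theta(c\mid\mathbf e).$$

We draw $M$ labeled queries independently from an arbitrary distribution $P$. Let $R(\Theta)=-\mathrm{LCL}_P(\Theta)$ be the expected loss and $\hat R(\Theta)$ the average loss on the sample.

For $\gamma>0$, let $\mathcal{BN}_\gamma$ be the set of parameters whose entries are all at least $\gamma$. We assume it is nonempty and write $L=\ln(1/\gamma)$. Let $\mathcal{BN}_0$ be the set of all strictly positive parameters, and put

$$R^*_\gamma=\inf\{R(\Theta):\Theta\in\mathcal{BN}_\gamma\}.$$

Uniform tables show that $R^*_\gamma\le\ln q$.

**Missing values:** We say $P$ *hides at most $H$ bits* if, in each of its labeled queries, the unassigned variables have at most $2^H$ joint values. Complete data is the case $H=0$. For binary variables, $H=N$ imposes no restriction.

**Learners:** A *parameter learner* is any rule, possibly randomized, that maps a sample to some $\hat\Theta\in\mathcal{BN}_0$. It need not respect the floor. It *succeeds* if $R(\hat\Theta)\le R^*_\gamma+\varepsilon$ with probability at least $1-\delta$. Allowing zero entries would not help. If an undefined conditional counts as an infinite loss, then mixing slightly with the uniform tables increases each of the finitely many losses by an arbitrarily small amount.

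Let $M^*(N,K,H,\gamma,\varepsilon,\delta)$ be the least $M$ with the following property: every structure over *binary* variables with at most $N$ nodes and $K$ entries has a learner that succeeds, from $M$ queries, on every $P$ that hides at most $H$ bits.

All constants in $O$, $\Omega$ and $\Theta$ notation are absolute.

## 3. Theoretical Analysis

How much of Equation 1 is necessary? We begin with the estimator to which it refers.

**THEOREM 1.** *Let $G$ be any structure, $\gamma>0$ and $\varepsilon,\delta\in(0,1)$. Any maximizer of the empirical LCL over $\mathcal{BN}_\gamma$ succeeds under either of the following conditions.*

*(a) The distribution is arbitrary, and*

$$M\ \ge\ 50\,\frac{NL\,(R^*_\gamma+\varepsilon)}{\varepsilon^2}\left[2.1(K+1)+\ln\frac1\delta\right].$$

*(b) The distribution hides at most $H$ bits and, for an absolute constant $C_1$,*

$$M\ \ge\ C_1\frac{L\,(R^*_\gamma+1)}{\varepsilon^2}\left[K\sqrt{N\big(H+\ln(2qNL)\big)}+N\ln\frac2\delta\right].$$

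For a bounded number of classes, part (a) improves the term of Equation 1 that contains $K$ by a factor of order $NL\ln(K/\gamma\varepsilon)$. For complete data, part (b) saves a further factor of order $\sqrt{N/\ln NL}$.

No other way of choosing the parameters does substantially better.

**THEOREM 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Suppose*

$$N\ge C_0,\quad 2N\le K\le2^{c_0N},\quad 0\le H\le N,\quad \ln4\le L\le2^{c_0N},\quad \gamma^{c_0\sqrt N}\le\varepsilon\le c_0,\quad \delta\le\tfrac18 .$$

*Then*

$$M^*(N,K,H,\gamma,\varepsilon,\delta)\ \ge\ \frac{c_0L}{\varepsilon^2}\left[\frac{K\sqrt{N(H+1)}}{\ln^2(H+2)}+N\ln\frac1\delta\right].$$

*If $K\ge N(H+1)^{C_0}$, the denominator $\ln^2(H+2)$ can be omitted.*

In the hard distributions, every query omits the same variables. The difficulty therefore does not come from an informative pattern of missing values. Combining the two theorems gives the exact order.

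**COROLLARY 3.** *Under the conditions of Theorem 2, if $H\ge\ln NL$ and $K\ge N(H+1)^{C_0}$, then*

$$M^*=\Theta\!\left(\frac{\ln(1/\gamma)}{\varepsilon^2}\left[K\sqrt{NH}+N\ln\frac1\delta\right]\right).$$

*In particular, for unrestricted queries ($H=N$), which is the setting of Equation 1,*

$$M^*=\Theta\!\left(\frac{N\ln(1/\gamma)}{\varepsilon^2}\left[K+\ln\frac1\delta\right]\right).$$

The remaining question is whether a learner can compete with *all* parameter settings.

**THEOREM 4.** *(a) For every structure, every distribution and all $\varepsilon,\delta\in(0,1)$, maximizing the empirical LCL above a floor that depends only on $N,K,\varepsilon$ gives $R(\hat\Theta)\le R_0^*+\varepsilon$ with probability $1-\delta$, from*

$$(2N)^{K/2}\,K^{O(1)}\,\varepsilon^{-2}\ln(2/\varepsilon)\ln(2/\delta)$$

*labeled queries.*

*(b) There are absolute constants $c_0,C_0>0$ such that, if $N\ge C_0$, $2N\le K\le2^{c_0N}$, $\exp(-N^{c_0K})\le\varepsilon\le c_0$ and $\delta\le1/8$, then*

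$$M^*(N,K,0,0,\varepsilon,\delta)\ \ge\ N^{c_0K}\,\varepsilon^{-2}\ln(1/\delta).$$

Greiner *et al.* observed that Equation 1 resembles Dasgupta's upper bound for ordinary likelihood (Das97). The optimal rates behave differently. For a binary naïve-bayes structure, $\tilde O(N/\varepsilon)$ complete tuples suffice for ordinary likelihood, with no floor (BGPV21). Our constructions include naïve-bayes structures with complete data. They show that conditional likelihood there requires $\Omega(N^{3/2}L/\varepsilon^2)$ tuples with a floor, and $N^{\Omega(N)}/\varepsilon^2$ without one.

## 4. Building Hard Networks

From here on, all variables in our constructions take the values $\pm1$. Write

$$f_\Theta(\mathbf e)=\ln\frac{P_\Theta(C=+1\mid\mathbf e)}{P_\Theta(C=-1\mid\mathbf e)},\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

**Forcing a guess:** The basic device is a pair of rare queries, one of which must receive a loss of order $r$. The learner has to guess which of the two is slightly more frequent. It cannot hedge, because an identity ties the pair to a set of common queries, which we call *anchors*.

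**LEMMA 5.** *Let $\gamma\ge0$ and $r\ge60$. Suppose we have evidence vectors $\mathbf e_k^+,\mathbf e_k^-$ for $1\le k\le m$, anchors $\mathbf a_i$, and reals $\lambda_i$ and $f_i^*\in[-1,1]$ with $\sum|\lambda_i|\le9$ and $\sum\lambda_if_i^*=1$. Put $v_k(\Theta)=\frac12[f_\Theta(\mathbf e_k^+)+f_\Theta(\mathbf e_k^-)]$, and assume:*

1. *For all $\Theta\in\mathcal{BN}_0$ and all $k$, $\ f_\Theta(\mathbf e_k^-)-f_\Theta(\mathbf e_k^+)=2r\sum_i\lambda_if_\Theta(\mathbf a_i)$.*
2. *For each $b\in\{\pm1\}^m$, some $\Theta_b\in\mathcal{BN}_\gamma$ has $f_{\Theta_b}(\mathbf a_i)=f_i^*$ for all $i$ and $b_kv_k(\Theta_b)\in[0.8r,0.9r]$ for all $k$.*

*If $e^{-r/10}\le\varepsilon\le10^{-7}$ and $\delta\le1/8$, a learner that succeeds on all distributions over these evidence vectors needs $\Omega(mr/\varepsilon^2)$ queries. If $m=1$, it needs $\Omega(r\ln(1/\delta)/\varepsilon^2)$.*

For the rest of this section let $0<\gamma\le1/4$ and $L_0=\ln\frac{1-\gamma}\gamma$, so that $\max(1,L/2)\le L_0\le L$. A *link of strength $w$* from $Y$ to a leaf $X$ is the table $P(X=x\mid Y=y)=\sigma(wxy)$. It respects the floor when $|w|\le L_0$, and observing $X=x$ adds $wx$ to the log-odds of $Y$. Roots have uniform tables in all the parameter settings we construct.

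**Dials:** A *dial* is a set of $2k$ observed leaves with parent $C$. It is *off* when a fixed half of them equal $-1$ and the rest equal $+1$. It is *on* when all equal $+1$. Under every $\Theta$, turning the dial on adds to $f_\Theta$ an amount, its *gain*, that does not depend on the other evidence. With links of equal strength, the dial contributes $0$ when off and can be given any gain in $[-2kL_0,2kL_0]$.

Dials reduce Lemma 5 to a question about storage. Say that a structure *stores $m$ bits at height $r$* if there are evidence vectors $\mathbf e_0,\dots,\mathbf e_m$ such that, for each $b\in\{\pm1\}^m$, some $\Theta\in\mathcal{BN}_\gamma$ has

$$f_\Theta(\mathbf e_0)=0,\qquad b_kf_\Theta(\mathbf e_k)\in[0.8r,0.9r]\quad(1\le k\le m).$$

**LEMMA 6.** *If a structure stores $m$ bits at height $r\ge60$, then after adding $O(r/L+\ln r)$ observed leaves with sole parent $C$, it satisfies the hypotheses of Lemma 5.*

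**Banks:** With complete data, the best height for storing many bits comes from a Kashin-type representation (see LV10).

**LEMMA 7.** *For every $s\ge1$ there is a matrix $Z\in\{\pm1\}^{s\times64s}$ such that $Z[-1,1]^{64s}\supseteq16\sqrt s\,[-1,1]^s$.*

A *bank* on a node $Y$ consists of $64s$ observed leaves, whose parents are $Y$ and $d$ observed roots called *selectors*. Its leaves have $256s2^d$ entries in total. An *address* is a value of the selectors together with a row of $Z$ as the value of the leaves, so there are $s2^d$ addresses. We use separate link strengths for each selector value. By Lemma 7, the bank's contributions to the log-odds of $Y$ at the different addresses can then be set independently, anywhere in $[-\beta,\beta]$, where

$$\beta=16\sqrt s\,L_0 .$$

In particular, a bank on $C$ stores $s2^d-1$ bits at height $\beta$.

**Readers:** Hidden variables raise the height, because summing over them can decode an error-correcting code. A *reader* with parameters $(n,m,V,A)$ and soundness $\alpha$ consists of:

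- a vector $Y$ of at most $4n$ bits, some of which are designated as inputs;
- an encoding of each message $b\in\{\pm1\}^m$ as an assignment to the inputs;
- bit strings $\pi_1,\dots,\pi_m$ of a common length at most $V$, called *programs*;
- at most $V$ *tests* and one *output*, each a Boolean function of at most $A$ fixed positions of $(Y,\pi)$.

Given $b$ and $k$, the *cost* of $Y$ is the number of inputs that differ from the encoding of $b$, plus the number of tests that fail on $(Y,\pi_k)$. We require that some $Y$ has cost $0$, and that every $Y$ of cost at most $\alpha n$ has output $b_k$.

**LEMMA 8.** *There are absolute constants $\alpha\in(0,1)$ and $\kappa\in\mathbb N$ such that, for every $p\ge1$ and $n=\kappa p2^p$, there are two readers of soundness $\alpha$:*

- *a dense reader, with $m=n/2$, $V=n$ and $A=O(p)$;*
- *a sparse reader, with $m=2^p$, $n\le V=\Theta(np)$ and $A=O(1)$.*

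**LEMMA 9.** *There is an absolute integer $s_0$ such that, for either reader, any $s\ge s_0$ and any $d\ge0$, some structure with $O(Vs+d)$ nodes and $O(ns2^d+Vs2^A)$ entries stores $ms2^d$ bits at a height $r=\Theta(n\sqrt sL)$, with $r\ge60$. Its evidence vectors all omit the same set of at most $4n$ variables.*

Taking $n\approx H$ and $s\approx N/H$ gives the height $L\sqrt{NH}$ that appears in Corollary 3.

## 5. Related Results

The closest result is Equation 1 of (GSSZ05). General tools already improve on it. Haussler's relative deviation bounds (Hau92) give Theorem 1(a) up to logarithmic factors, and our proof of that part is a form of chaining with brackets (see Mas07). For complete data and two classes, norm-based Rademacher bounds give $O(KNL^2/\varepsilon^2)$ (KST08); see (CKMY16) for bounds of this type on factor graphs. Both routes leave the product $KN$. The main new statements here are Theorem 1(b), which goes below that product, and Theorems 2 and 4.

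Theorem 1(b) uses Gaussian perturbations, as in PAC-Bayesian margin bounds (LS02), at many scales, in the spirit of (AB07). The exponential inequality in its proof is that of (BT08).

Hazan, Koren and Levy (HKL14) proved that proper logistic regression with real features and weights of norm at most $r$ needs $\Omega(r/\varepsilon^2)$ instances. The idea of two rare instances held in place by a common one is theirs. Lemma 5 combines it with Assouad's method (see Tsy09). Their common instance is a vector of length $1/r$, which discrete evidence does not provide. Our task is to supply a substitute, and to find how many pairs a belief net can support at what height.

Predictors outside the model, such as mixtures, can achieve rates of order $1/\varepsilon$ for logistic regression and related problems (FKL+18; MG22; HZC23). They do not return CPtables for the given structure, so they address a different task from ours.

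Readers are a variant of proofs of proximity (BGH+06). Ours use expander codes (SS96) on random Cayley graphs (AR94); expander codes with abelian symmetry also appear in (PK22). The idea of repeatedly halving a codeword comes from (BBHR18), and it was carried over to codes on graphs, in an interactive setting, by (DMR25).

Theorem 4 has its counterpart in the study of threshold gates. Part (a) adapts the classical determinant bound on their weights (MTT61). Part (b) uses the ill-conditioned matrices of Alon and Vu (AV97), which build on (Has94).

## 6. Conclusions

### 6.1. Future Work

Two logarithmic gaps remain between Theorems 1 and 2. When $H<\ln NL$, the bounds differ by up to $\sqrt{\ln NL}$. When $K/N$ is small compared with $H$, we lose $\ln^2(H+2)$. Our lower bounds are also worst-case over structures, and we have not optimized their constants. It would be useful to know the rate for each individual structure. All of our results concern sample size and make no claim about running time.

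### 6.2. Contributions

Table I summarizes the results. With a floor on the entries, maximizing the empirical conditional likelihood uses an essentially optimal number of instances, and missing values can raise that number by a factor of about $\sqrt N$. Without a floor, no parameter learner has polynomial sample complexity.

*Table I. Sample complexity multiplied by $\varepsilon^2$, for binary variables and constant $\delta$, in the ranges of Section 3. The second and third rows assume $K\ge N(H+1)^{C_0}$.*

| Setting | Upper bound | Lower bound |
|---|---|---|
| Complete data | $O(KL\sqrt{N\ln NL})$ | $\Omega(KL\sqrt N)$ |
| $H\ge\ln NL$ hidden bits | $O(KL\sqrt{NH})$ | $\Omega(KL\sqrt{NH})$ |
| Unrestricted queries | $O(KLN)$ | $\Omega(KLN)$ |
| No floor | $N^{O(K)}\ln(2/\varepsilon)$ | $N^{\Omega(K)}$ |

## Appendix

## A. Proofs

### Proof of Theorem 1

Put $B=NL$ and $R^*=R^*_\gamma$. Identify $\Theta\in\mathcal{BN}_\gamma$ with the vector $w=(-\ln\theta_i)_i\in[0,L]^K$. For a full assignment $\mathbf x$, let $\phi(\mathbf x)\in\{0,1\}^K$ mark the $N$ entries it uses. Writing $\mathbf x\sim\mathbf e$ when $\mathbf x$ extends $\mathbf e$, we have

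$$\ell_w(c,\mathbf e)=\ln\sum_{\mathbf x\sim\mathbf e}e^{-w\cdot\phi(\mathbf x)}-\ln\sum_{\mathbf x\sim(c,\mathbf e)}e^{-w\cdot\phi(\mathbf x)}. \tag{2}$$

This defines a nonnegative function for all $w\in\mathbb R^K$, and

$$|\ell_{w+v}(c,\mathbf e)-\ell_w(c,\mathbf e)|\le2\max_{\mathbf x\sim\mathbf e}|v\cdot\phi(\mathbf x)|. \tag{3}$$

On $\mathcal{BN}_\gamma$ we have $\ell_w\le B$, since $P_\Theta(c\mid\mathbf e)\ge\gamma^N$.

*Reduction.* It suffices to show that, with probability $1-\delta$,

$$|R(w)-\hat R(w)|\le a\,(R(w)+\hat R(w))+u\qquad\text{for all }w\in\mathcal{BN}_\gamma, \tag{4}$$

where $a\le1/10$, $aR^*\le\varepsilon/10$ and $u\le\varepsilon/5$. Indeed, applying Equation 4 to the empirical minimizer $\hat w$ and to a true minimizer gives

$$R(\hat w)-R^*\le\frac{4aR^*+2u}{(1-a)^2}<\varepsilon .$$

*A deviation inequality.* Write $Pg$ and $\hat Pg$ for the true and empirical means of a function $g$ of the query. Fix a family $(g_\omega)$, a distribution $\mu_0$ on its indices, and $\lambda>0$. With probability $1-\delta'$, every distribution $\mu$ on the indices for which the second moments are finite satisfies

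$$\big|\mathbb E_\mu(\hat P-P)g_\omega\big|\le\frac\lambda2\,\mathbb E_\mu(\hat P+P)g_\omega^2+\frac{\mathrm{KL}(\mu\|\mu_0)+\ln(2/\delta')}{\lambda M}. \tag{5}$$

To see this, note that $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, because the derivative of $\ln(1+x+x^2/2)-x+x^2/2$ has the sign of $x$. By independence,

$$X_\omega=M\big[\lambda(\hat P-P)g_\omega-\tfrac12\lambda^2(\hat P+P)g_\omega^2\big]$$

therefore satisfies $\mathbb Ee^{X_\omega}\le1$. By Markov's inequality, $\mathbb E_{\mu_0}e^{X_\omega}\le2/\delta'$ with probability $1-\delta'/2$. Now use $\mathbb E_\mu X_\omega\le\mathrm{KL}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^{X_\omega}$, and repeat with $-g_\omega$.

*Part (a).* Take nested partitions of $[0,L]^K$, the $j$th into $2^{jK}$ cubes of side $L2^{-j}$. Given $w$, let $F_1=0$. For $j\ge2$, let $F_j$ be the pointwise infimum of $\ell_{w'}$ over the $w'\in\mathcal{BN}_\gamma$ in the level-$j$ cube of $w$. The increment $\Delta_j=F_j-F_{j-1}$ depends only on that cube. By Equation 3 and the bound $\ell_w\le B$,

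$$0\le\Delta_j\le\tau_j:=B2^{2-j},\qquad\sum_{j\ge2}\Delta_j=\ell_w .$$

Apply Equation 5 to $\Delta_j$, with $\mu_0$ uniform on the cubes that meet $\mathcal{BN}_\gamma$, $\mu$ a point mass, $\lambda=2a/\tau_j$ and $\delta'=2^{1-j}\delta$. Since $\Delta_j^2\le\tau_j\Delta_j$, summing over $j$ gives Equation 4 with

$$u=\sum_{j\ge2}\frac{\tau_j}{2aM}\Big[j(K+1)\ln2+\ln\frac1\delta\Big]=\frac B{aM}\Big[3(K+1)\ln2+\ln\frac1\delta\Big].$$

With $a=\varepsilon/(10(R^*+\varepsilon))$, the stated sample size gives $u\le\varepsilon/5$.

*Part (b).* Each evidence vector has at most $Q=q2^H$ extensions. Put $T^2=8N\ln(2QB)$. Since $2QB\ge4\ln2>e$, we have $T^2\ge8N$. For a fixed query and a standard Gaussian $z\in\mathbb R^K$, let $\xi(z)=2\max_{\mathbf x\sim\mathbf e}|z\cdot\phi(\mathbf x)|$. Then $\Pr(\xi>t)\le2Qe^{-t^2/8N}$, so

$$\mathbb E(\xi-T)_+^2\le\frac1B\int_0^\infty2te^{-t^2/8N}dt\le\frac{T^2}B .$$

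For $j\ge0$, now put $\tau_j=B2^{-j}$, $h_j=\tau_j/T$ and $w_j=w+h_jz_j$, where the $z_j$ are independent standard Gaussians. Define

$$F_0=0,\qquad F_j=(\ell_{w_j}-\tau_j)_+\quad(j\ge1).$$

Subtracting $\tau_j$ keeps the perturbation from creating much loss on queries where $w$ has little.

By Equation 3, $|\ell_{w_j}-\ell_w|\le\tau_j+\zeta_j$, where $\zeta_j=h_j(\xi(z_j)-T)_+$ satisfies $\mathbb E\zeta_j^2\le\tau_j^2/B\le\tau_j$. Hence $|F_j-\ell_w|\le\min(\ell_w,2\tau_j)+\zeta_j$, and

$$\mathbb E(F_j-\ell_w)^2\le4\tau_j(\ell_w+\tfrac12).$$

The last inequality also holds for $j=0$. So the increments $\Delta_j=F_j-F_{j-1}$ satisfy

$$\sum_{j\ge1}\mathbb E\Delta_j=\ell_w,\qquad\mathbb E\Delta_j^2\le24\tau_j(\ell_w+\tfrac12).$$

Index $\Delta_j$ by the pair $(w_{j-1},w_j)$, and let $\mu$ be the law of this pair. Let $\mu_0$ be the product of the laws $\mathcal N(0,(h_i^2+L^2)I)$ for $i=j-1,j$. Since $\|w\|_2^2\le KL^2$, the formula for the divergence between Gaussians gives $\mathrm{KL}(\mu\|\mu_0)\le K\ln(1+L^2/h_j^2)$. Put

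$$A_j=K\ln\big(1+(LT/\tau_j)^2\big)+\ln(2^{j+1}/\delta),\qquad\Sigma=\sum_{j\ge1}\sqrt{\tau_jA_j}.$$

The $\tau_j$ are geometric and $x\ln(1+x^{-2})\le4\min(x^{1/2},x^{-1})$. Taking $x=\tau_j/LT$, we obtain

$$\Sigma^2=O\big(KLT+B\ln(2/\delta)\big).$$

Apply Equation 5 with $\delta'=2^{-j}\delta$ and $\lambda=\frac a{12\Sigma}\sqrt{A_j/\tau_j}$. Neither $\lambda$ nor $\mu_0$ depends on $w$. Summing over $j$ gives Equation 4 with $u=a+12\Sigma^2/(aM)$. With $a=\varepsilon/(10(R^*+1))$, we have $u\le\varepsilon/5$ as soon as $M\ge1200(R^*+1)\Sigma^2/\varepsilon^2$. ∎

### Proof of Theorem 2

By Lemmas 5 and 6, storing $m'$ bits at height $r$ gives the lower bound $\Omega(m'r/\varepsilon^2)$. Storing one bit gives $\Omega(r\ln(1/\delta)/\varepsilon^2)$. Since $M^*$ is a worst case, the two terms may come from different structures. We fix a small constant $c_1$, then a large constant $H_0$, and finally $c_0$ and $C_0$.

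*The confidence term.* One dial with $2\lfloor c_1N\rfloor$ leaves stores one bit at height $\Theta(c_1NL)$.

*The case $H\le H_0$.* Put a bank on $C$, with $s=\lfloor c_1N\rfloor$ and the largest $d$ such that $s2^d\le c_1K$. It stores $\Omega(K)$ bits at height $\Theta(\sqrt NL)$, using complete data. (Taking $d=0$ instead gives the naïve-bayes bound quoted in Section 3.)

*The case $H>H_0$.* For either reader, take the largest $p$ with $V\le c_1H/s_0$. Then $V=\Theta(H)$, $p=\Theta(\ln H)$ and $4n\le H$. Apply Lemma 9 with $s=\lfloor c_1N/V\rfloor\ge s_0$ and the largest $d$ such that $ns2^d\le c_1K$. Here $d\ge0$, because $ns\le c_1N$.

- The sparse reader has $n=\Theta(H/\ln H)$ and $m=\Theta(n/\ln H)$. It stores $\Omega(K/\ln H)$ bits at height $\Theta(L\sqrt{NH}/\ln H)$.
- The dense reader has $n=\Theta(H)$ and $m=n/2$. It stores $\Omega(K)$ bits at height $\Theta(L\sqrt{NH})$. We use it when $K\ge N(H+1)^{C_0}$, which ensures $N2^A\le K$.

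In every case $d\le c_0N$ and $r=O(c_1NL)$, so $\ln r=O(\ln N+c_0N)$. Including the leaves added by Lemma 6, the structure has $O((c_0+c_1)N+\ln N)$ nodes and $O((c_0+c_1)K+\ln N)$ entries, with implied constants independent of $c_0$ and $c_1$. For suitable constants these are at most $N$ and $K$. Finally, every height is $\Omega(\sqrt NL)$. Hence $r\ge60$, and $\varepsilon\ge\gamma^{c_0\sqrt N}$ implies $\varepsilon\ge e^{-r/10}$. ∎

### Proof of Theorem 4

*Part (a).* Put $T=\ln(2^{K+1}/\varepsilon)$ and $L^*=1+KT(2N)^{K/2}$. We show that every $\Theta\in\mathcal{BN}_0$ can be replaced by parameters with entries at least $e^{-L^*}$, while increasing the loss on each query by at most $\varepsilon$. Theorem 1(a) with $L=L^*$ then gives the result, after halving $\varepsilon$.

Use the notation of Equation 2. Let $\mathcal U$ consist of the $K$ coordinate vectors and all differences $\phi(\mathbf x)-\phi(\mathbf x')$. These are integer vectors of length at most $\sqrt{2N}$. Consider the polyhedron of all $v$ such that, for each $u\in\mathcal U$,

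$$u\cdot v=u\cdot w\ \text{ if }0\le u\cdot w\le T,\qquad u\cdot v\ge T\ \text{ if }u\cdot w>T .$$

It contains $w$ and lies in the nonnegative orthant. Hence $w=w'+z$, where $w'$ is a convex combination of vertices and $z$ lies in the recession cone. As $u\cdot z\ge0$ for every constraint,

$$T\le u\cdot w'\le u\cdot w\qquad\text{whenever }u\cdot w>T. \tag{6}$$

A vertex solves a nonsingular $K\times K$ integer system with rows in $\mathcal U$ and right-hand sides in $[0,T]$. Cramer's rule and Hadamard's inequality give $\|w'\|_\infty\le KT(2N)^{K/2}$.

Fix a query, and let $\mathbf x_1$ minimize $w\cdot\phi(\mathbf x)$ over $\mathbf x\sim(c,\mathbf e)$. Then $\ell_w=\ln(1+S_1/S_0)$. Here $S_0$ is the sum of $e^{-w\cdot(\phi(\mathbf x)-\phi(\mathbf x_1))}$ over the extensions of $\mathbf e$ with class $c$, and $S_1$ is the same sum over the other extensions. When we replace $w$ by $w'$:

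- terms in $[e^{-T},e^T]$ do not change;
- larger terms do not increase, by Equation 6 applied to $\phi(\mathbf x_1)-\phi(\mathbf x)$;
- smaller terms do not decrease, and remain at most $e^{-T}$.

All terms of $S_0$ are at most $1$, and one equals $1$. So $S_0\ge1$, and $S_0$ does not decrease. There are at most $2^K$ full assignments, so $S_1$ increases by at most $2^Ke^{-T}=\varepsilon/2$. Thus $\ell_{w'}\le\ell_w+\varepsilon/2$.

By the constraints from the coordinate vectors, each CPtable row of $e^{-w'}$ has its sum in $[1,1+Ke^{-T}]$. Normalizing the rows raises each coordinate of $w'$ by at most $Ke^{-T}\le1$. It changes each loss by at most $NKe^{-T}\le\varepsilon/2$, since $NK\le K^2/2\le2^K$.

*Part (b).* Alon and Vu (AV97) prove that the largest absolute entry of the inverse of an invertible $n\times n$ matrix over $\{0,1\}$ can be $n^{(1/2+o(1))n}$. Let $n=\lfloor c_1N\rfloor$ for a small constant $c_1$. After permuting rows and columns, we may fix such a matrix $Z$ with $|(Z^{-1})_{11}|\ge n^{n/3}$. Let $d$ be the largest integer with $n2^d\le c_1K$.

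Take two groups of $n$ two-leaf dials. Give each group its own $d$ observed roots as additional parents, and add one spare dial with parent $C$ alone. This uses at most $N$ nodes and $K$ entries. Each group has one vector of $n$ gains for each value of its roots. List these $J=2^{d+1}$ vectors as $g^1,\dots,g^J$, alternating between the groups, and put $g^0=0$. With no floor, these vectors can be set arbitrarily, with every dial contributing $0$ when off. Define

$$y^j=Zg^j+(g_1^{j-1},0,\dots,0)^{\mathsf T},\qquad1\le j\le J .$$

Consecutive vectors belong to different groups, so they can be selected simultaneously. Hence $y_i^j=f_\Theta(\mathbf a_{ij})-f_\Theta(\mathbf a_j)$ for every $\Theta$. Here $\mathbf a_{ij}$ turns on the dials that occur in $y^j_i$, and $\mathbf a_j$ has the same root values with all dials off.

The map from $(g^j)$ to $(y^j)$ is block triangular and invertible. Solving it gives $g_1^J=\sum_{i,j}\mu_{ij}y_i^j$, with $|\mu_{11}|=|(Z^{-1})_{11}|^J$. Since $nJ\ge c_1K$,

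$$r:=\tfrac12\|\mu\|_1\ge N^{\Omega(K)}.$$

Let $\mathbf e^+$ select $g^J$ and turn on only the spare dial. Let $\mathbf e^-$ also turn on the dial with gain $g_1^J$. Condition 1 of Lemma 5 then holds, with coefficients $\pm\mu_{ij}/\|\mu\|_1$ of total absolute value $2$. For condition 2, choose the gains so that $y_i^j=\operatorname{sgn}\mu_{ij}$, which makes $g_1^J=2r$. Give the spare dial the gain $-r+0.9b_1r$, so that $v_1=0.9b_1r$. Lemma 5 with $m=1$ completes the proof. Taking $d=0$ instead gives a naïve-bayes structure with $r\ge N^{\Omega(N)}$. ∎

### Proof of Lemma 5

Put $\eta=1600\varepsilon$ and $\Lambda=\sum|\lambda_i|\in[1,9]$. Let $p_i=\sigma(f_i^*)+\frac14\operatorname{sgn}\lambda_i$, which lies in $(0,1)$. For each $b$, assign the following masses, adding them if queries coincide:

- $|\lambda_i|p_i$ to $\langle+1,\mathbf a_i\rangle$ and $|\lambda_i|(1-p_i)$ to $\langle-1,\mathbf a_i\rangle$;
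- $1/(8mr)$ to each of $\langle+1,\mathbf e_k^+\rangle$ and $\langle-1,\mathbf e_k^-\rangle$;
- a further $\eta/(8mr)$ to $\langle b_k,\mathbf e_k^{b_k}\rangle$.

The total mass $W$ lies in $[1,10]$ and does not depend on $b$. Dividing by $W$ gives a distribution $P_b$, with expected loss $R_b$.

Let $\psi(z)=\ln(1+e^{-z})$, so that $\ell_\Theta(c,\mathbf e)=\psi(cf_\Theta(\mathbf e))$ and $\psi(z)=\psi(-z)-z$. Fix $\Theta$ and put $t=r\sum\lambda_if_\Theta(\mathbf a_i)$. The anchors contribute $\kappa_0+D-t/(4r)$ to $WR_b(\Theta)$, where $\kappa_0$ is a constant and

$$D=\sum_i|\lambda_i|\,d_i(f_\Theta(\mathbf a_i)),\qquad d_i(f)=\psi(-f)-\psi(-f_i^*)-\sigma(f_i^*)(f-f_i^*)\ge0 .$$

By condition 1, the two queries of pair $k$ have losses $\psi(z_k^\pm)$, where $z_k^\pm=\pm v_k-t$. Their sum is $2t+\psi(-z_k^+)+\psi(-z_k^-)$. The terms linear in $t$ therefore cancel, leaving

$$WR_b(\Theta)-\kappa_0=D+\frac1{8mr}\sum_k\Big[\psi(-z_k^+)+\psi(-z_k^-)+\eta\,\psi(z_k^{b_k})\Big]. \tag{7}$$

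At $\Theta_b$ we have $D=0$ and $t=r$. Each bracket is then at most $2e^{-r/10}+\eta(0.2r+1)\le0.25\eta r$. So Equation 7 is at most $0.25\eta/8$.

In each of the following two cases, Equation 7 exceeds $0.3\eta/8$.

- *Suppose $t\le0.9r$.* Then $\sum|\lambda_i|\,|f_\Theta(\mathbf a_i)-f_i^*|\ge0.1$. Since $d_i''\ge0.1$ on $[-2,2]$, we have $d_i(f)\ge h(|f-f_i^*|)$, where $h(x)=x^2/20$ for $x\le1$ and $h(x)=(2x-1)/20$ otherwise. This $h$ is convex and increasing, so $D\ge\Lambda h(0.1/\Lambda)\ge1/18000>0.3\eta/8$.
- *Suppose $t>0.9r$, and $b_kv_k\le0$ for at least $m/3$ indices.* Each of those brackets exceeds $0.9\eta r$.

In both cases $R_b(\Theta)-R_b(\Theta_b)>0.05\eta/80=\varepsilon$. So, with probability $1-\delta$, the guesses $\operatorname{sgn}v_k(\hat\Theta)$ of a successful learner are wrong for fewer than $m/3$ of the $b_k$.

If $b$ and $b'$ differ in one coordinate, then

$$\mathrm{KL}(P_b\|P_{b'})\le\chi^2(P_b\|P_{b'})\le\frac{\eta^2}{4mr}.$$

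Suppose $M\le mr/(20\eta^2)$. By Pinsker's inequality, the two laws of the sample are within $0.1$ in total variation. For uniformly random $b$, each guess is then wrong with probability at least $0.45$. So at least a third of the guesses are wrong with probability at least $(0.45-\frac13)/\frac23>\frac18$, a contradiction.

For $m=1$, we use the Bretagnolle–Huber inequality (Tsy09, Theorem 2.2): any test between two laws at divergence $x$ errs under one of them with probability at least $e^{-x}/4$. This gives $M\ge4r\eta^{-2}\ln(1/4\delta)$, and $\ln(1/4\delta)\ge\frac13\ln(1/\delta)$. ∎

### Proof of Lemma 6

Let $J=\lceil\log_2r\rceil$. For $0\le j\le J$, add dials $U_j$ and $U_j'$ with $2\lceil2^j/L_0\rceil$ leaves each. This is $O(r/L+\ln r)$ leaves in all. Write $g_j,g_j'$ for their gains, $s_j=g_j+g_j'$, and $s_{-1}=0$. Dials not mentioned below are off.

All anchors extend $\mathbf e_0$. The anchor $\mathbf a$ has every dial off. The anchor $\mathbf a_j$ turns on $U_j$ and, if $j\ge1$, both $U_{j-1}$ and $U'_{j-1}$. The anchor $\mathbf a_j'$ is the same with $U_j'$ in place of $U_j$. For every $\Theta$,

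$$f(\mathbf a_j)+f(\mathbf a_j')-2f(\mathbf a)=s_j+2s_{j-1}.$$

Extend $\mathbf e_k$ to $\mathbf e_k^-$ by turning on $U_J$, and to $\mathbf e_k^+$ by turning on $U_{J-1}$ and $U'_{J-1}$. Telescoping gives

$$f(\mathbf e_k^-)-f(\mathbf e_k^+)=g_J-s_{J-1}=f(\mathbf a_J)-f(\mathbf a)+\sum_{j<J}(-2)^{J-j}\big[f(\mathbf a_j)+f(\mathbf a_j')-2f(\mathbf a)\big].$$

The coefficients have total absolute value at most $2^{J+3}\le16r$. This is condition 1, with $\sum|\lambda_i|\le8$.

For condition 2, extend the parameters that store $b$ by setting $g_j=g_j'=r(-2)^{j-J}$, which is at most $2^j$ in absolute value. Every anchor then has log-odds $0$, except $\mathbf a_0$ and $\mathbf a_0'$, which have $g_0\in[-1,1]$. Also $g_J=r$ and $s_{J-1}=-r$. Hence $\sum\lambda_if_i^*=1$, and $v_k$ equals the stored value $f(\mathbf e_k)$. ∎

### Proof of Lemma 7

Let $n=64s$, and give $Z$ independent uniform columns $z_1,\dots,z_n\in\{\pm1\}^s$. For a unit vector $y$, the variable $z_1\cdot y$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|z_1\cdot y|\ge1/\sqrt3$. By symmetrization and the contraction inequality,

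$$\mathbb E\sup_{\|y\|_2=1}\Big[\mathbb E|z_1\cdot y|-\frac1n\sum_i|z_i\cdot y|\Big]\le\frac2n\,\mathbb E\Big\|\sum_iz_i\Big\|_2\le2\sqrt{s/n}=\frac14 .$$

So some $Z$ satisfies $\|Z^{\mathsf T}y\|_1\ge\frac n4\|y\|_2\ge16\sqrt s\,\|y\|_1$ for all $y$. The outer expressions are the support functions of the two convex sets in the statement, which proves the inclusion. ∎

### Proof of Lemma 8

*A short code.* We use the standard existence of unbalanced expanders (see SS96). There are constants $d_0\ge2$ and $\nu\in(0,1)$ such that, for every large multiple $D$ of $4$, some bipartite multigraph has $D$ left vertices of degree $d_0$, has $D/4$ right vertices of degree $4d_0$, and gives every left set $S$ with $|S|\le\nu D$ at least $\frac34d_0|S|$ neighbours. By counting edges, at least $d_0|S|/2\ge|S|$ of these neighbours receive exactly one edge from $S$.

Each right vertex defines a check on $\mathbb F_3^D$, namely that the coordinates on its edges sum to $0$. Let $\mathcal C$ be the code defined by these $D/4$ checks. Then:

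> $(\ast)$ A vector with $j\le\nu D$ nonzero coordinates violates at least $j$ checks.

In particular, distinct codewords differ in more than $\nu D$ places.

Let $D=\kappa p$, with $\kappa$ a large multiple of $4$, and let $\alpha=\nu^2/12$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_D\in\mathbb F_2^p$ with

$$\Big|\sum_i(-1)^{\chi\cdot u_i}\Big|\le\frac{\nu D}4\qquad\text{for all nonzero }\chi\in\mathbb F_2^p. \tag{8}$$

For each $\chi\in\mathbb F_2^p$, let

$$\mathcal C_\chi=\big\{v\in\mathcal C:\ \big((-1)^{\chi\cdot u_i}v(i)\big)_i\in\mathcal C\big\}.$$

This space has dimension at least $D/2$. A message will determine one word $v_\chi\in\mathcal C_\chi$ for each $\chi$.

*Extracting one word.* Fix a target $\chi$. Subscripts $\le t$ and $>t$ denote the first $t$ and the remaining coordinates. For $0\le t\le p$, $x\in\mathbb F_2^t$ and $1\le i\le D$, define

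$$y^t(x,i)=\sum_{\chi':\ \chi'_{>t}=\chi_{>t}}(-1)^{\chi'_{\le t}\cdot x}\,v_{\chi'}(i)\ \in\mathbb F_3 .$$

Level $t$ has $n_t=D2^t$ symbols. The word $y^p$ does not depend on the target, and $y^0=v_\chi$.

For each $t<p$, substitution gives the $n_t$ *folding equations*

$$2y^t(x,i)=y^{t+1}((x,0),i)+(-1)^{\chi_{t+1}}y^{t+1}((x,1),i).$$

We also have $n_t/2$ *parity equations*. They are the checks stating that, for each $x$,

$$\big(y^t(x,i)\big)_i\in\mathcal C\qquad\text{and}\qquad\Big((-1)^{\chi_{>t}\cdot u_{i,>t}}\,y^t(x+u_{i,\le t},i)\Big)_i\in\mathcal C . \tag{9}$$

These hold because the first vector is a linear combination of the $v_{\chi'}$, and the second is a linear combination of the vectors $((-1)^{\chi'\cdot u_i}v_{\chi'}(i))_i$. Every equation involves $O(1)$ symbols, and only its coefficients depend on $\chi$.

*Claim.* Let $\tilde y^0,\dots,\tilde y^p$ be arbitrary words. Suppose $\tilde y^p$ differs from $y^p$ in at most an $\alpha$ fraction of positions. Suppose also that, at each level, at most an $\alpha$ fraction of the equations of each kind fail. Then every $\tilde y^t$ differs from $y^t$ in at most an $\alpha$ fraction of positions.

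We use downward induction on $t$. Let $\rho$ be the fraction of wrong symbols at level $t<p$. Each such symbol comes from a failed folding equation or from a wrong symbol at level $t+1$. Each symbol at level $t+1$ occurs in only one of these folding equations. Hence $\rho\le\alpha+2\alpha=\nu^2/4$.

View position $(x,i)$ as an edge from the left vertex $x$ to the right vertex $x+u_{i,\le t}$. The two vectors in Equation 9 list, up to signs, the symbols at a left and at a right vertex. The characters of $\mathbb F_2^t$ diagonalize this graph's biadjacency matrix, and by Equation 8 its nontrivial eigenvalues are at most $\nu D/4$ in absolute value. By the expander mixing lemma, sets of densities $a$ and $a'$ on the two sides span at most an $aa'+\frac\nu4\sqrt{aa'}$ fraction of the edges.

Call a vertex *heavy* if it meets more than $\nu D$ wrong edges. Heavy vertices have density at most $\rho/\nu$ on each side. The fraction of edges with two heavy ends is thus at most $\rho^2/\nu^2+\rho/4\le\rho/2$. So at least $\rho n_t/2$ wrong edges have an end that is not heavy. By $(\ast)$ and linearity, at least $\rho n_t/2$ of the $n_t/2$ parity equations fail. Therefore $\rho\le\alpha$, proving the claim.

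*The readers.* Represent each symbol by two bits, through a fixed surjection onto $\mathbb F_3$. All levels together take fewer than $4n$ bits. The inputs are the bits of level $p$, and the encoding is a fixed representation of $y^p$. For each level $t<p$ and each kind of equation, repeat the equations equally often to form a list of length $n$. This gives $2p$ lists.

In the *dense* reader, each $v_\chi$ encodes $D/2$ message bits, so $m=n/2$. A program names $\chi$ and one of these bits. Test $j$ is the conjunction of the $j$th entries of all the lists, and it reads $O(p)$ bits. The output decodes level $0$ to the nearest word of $\mathcal C_\chi$ and returns the requested bit. It also reads $O(p)$ bits. If the cost is at most $\alpha n$, the claim applies, and the decoding is correct because $\alpha<\nu/2$.

In the *sparse* reader, fix a nonzero word $\bar v_\chi\in\mathcal C_\chi$ for each $\chi$, and put $v_\chi=b_\chi\bar v_\chi$. Add one bit $o$ to $Y$, which serves as the output. Add one more list of length $n$, made of the equations $y^0(i)=o\,\bar v_\chi(i)$ repeated equally often. Every entry of every list is a separate test, with its own $O(1)$ program bits giving its coefficients. Suppose the cost is at most $\alpha n$ and $o\ne b_\chi$. By the claim, more than $(\nu-\alpha)n>\alpha n$ tests in the last list fail, a contradiction.

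In both readers, the words $y^t$ (with $o=b_\chi$ in the sparse case) have cost $0$. ∎

### Proof of Lemma 9

Choose $s_0$ so that $\alpha\beta\ge240$ whenever $s\ge s_0$; this is possible because $L_0\ge1$. Put $j=\lceil16\sqrt s\rceil$ and $\rho=\alpha n\beta/4\ge60$.

The roots are $C$, the bits of $Y$, the program bits, $d$ selectors and one *switch*. Only $Y$ is hidden. There are three kinds of leaves.

- Each input bit has a bank, and all banks share the selectors.
- Each test has $j$ leaves, whose parents are the bits it reads. Such a leaf equals $+1$ with probability $1-\gamma$ if the test passes, and with probability $\gamma$ otherwise.
- There are $nj$ output leaves, whose parents are $C$, the switch, and the bits read by the output function $\mathrm{out}$. Such a leaf equals $+1$ with probability $\sigma(C\cdot\mathrm{out}\cdot\rho/(nj))$ if the switch is on, and with probability $1/2$ otherwise.

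Since $\rho/(nj)\le L_0$, all these tables respect the floor. The numbers of nodes and entries are as stated.

Divide the bits to be stored into one message $b^a\in\{\pm1\}^m$ for each address $a$. At address $a$, let each bank contribute log-odds $\beta$ in favour of the value that the encoding of $b^a$ gives to its input bit. The evidence $\mathbf e_{a,k}$ puts every bank at address $a$, sets the program to $\pi_k$, turns the switch on, and sets all test and output leaves to $+1$. Let $\mathbf e_0$ be any one of these vectors with the switch turned off, so that $f(\mathbf e_0)=0$.

Fix $\mathbf e_{a,k}$, and let the *weight* of $Y$ be the product of all table entries used, other than those of the output leaves. Relative to an assignment of cost $0$, the weight of $Y$ is at most $e^{-\beta\,\mathrm{cost}(Y)}$. Let $\zeta$ be the total weight of the assignments with the wrong output, divided by the total weight of those with the right output. Then

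$$\zeta\le2^{4n}e^{-\alpha n\beta}\le e^{-2\rho}.$$

The output leaves contribute a factor proportional to $e^{\rho\,C\cdot\mathrm{out}/2}$. Therefore

$$b_k^a\,f(\mathbf e_{a,k})=\rho+\ln\frac{1+\zeta e^{-\rho}}{1+\zeta e^{\rho}}\ \in\ [\rho-1,\rho].$$

With $r=\rho/0.9=\Theta(n\sqrt sL)$, this interval lies in $[0.8r,0.9r]$. ∎
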